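\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{float}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\wt}{\mathrm{wt}}
\renewenvironment{proof}{\noindent {\bf Proof:}\ }{\qed\par\vskip 2mm}

\floatstyle{ruled}
\newfloat{algo}{htbp}{lop}
\floatname{algo}{Algorithm}

\title{One-Dependent $O(\Delta)$-Colorings,\\ with a Lesson for MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for $q \geq 10^5\Delta$, every graph $G$ of maximum degree at most
$\Delta$ has a probability distribution $\mu_G$ on its proper $q$-colorings such
that (I) the colors on any vertex set $A$ are distributed exactly as
$\mu_{G[A]}$, and (II) disjoint vertex sets with no edge between them are colored
independently. Colorings with property (II) are called one-dependent. Earlier
constructions needed a number of colors exponential in the degree, even on the
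lattice $\mathbb{Z}^d$, and a linear number is necessary. It follows that
$O(\Delta)$-coloring has constant locality, independent of $\Delta$, in the
non-signaling and bounded-dependence models, although it needs an unbounded
number of rounds in the $\mathcal{LOCAL}$ model. For $\Delta+1$ colors we obtain
locality $O(\log\Delta \cdot \log^*\Delta)$.

Hegeman and Pemmaraju asked whether an $O(\Delta)$-coloring can be computed in
$O(1)$ MapReduce rounds with sublinear memory per machine. We do not settle this
question, but we rule out a natural route to a negative answer. If local
computation is unrestricted, then an oracle for $\mu_G$ can be removed, at a
constant-factor cost in rounds, from any MapReduce algorithm that reads colors
only on mutually non-adjacent, machine-sized subgraphs.
\end{abstract}

\section{Introduction}
\label{sect:Intro}

The problem of coloring an $n$-node graph of maximum degree $\Delta$ with
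$O(\Delta)$ colors is a basic test of a model of distributed computation. Hegeman
and Pemmaraju \cite{HP} solved it in $O(1)$ expected rounds on the
\textit{Congested Clique} for $\Delta \geq \log^4 n$, and carried the solution
over to \textit{MapReduce} with $O(n)$ memory per machine. They closed by asking
whether $O(1)$ rounds remain enough when $\Delta$ is small, and when machines
have only $O(n^{1-\epsilon})$ memory. On the Congested Clique the answer is yes
\cite{CFGUZ}. With sublinear memory, the best bound known for general graphs is
$O(\log\log\log n)$ rounds \cite{CFGUZ,RG}.

There is recent evidence that the second question has a negative answer. Balliu
et al.~\cite{Balliu} proved that randomized $O(\Delta)$-coloring takes
$\Omega(\sqrt{\log\log n/\log\log\log n})$ rounds in the $\mathcal{LOCAL}$ model.
The framework of Ghaffari et al.~\cite{GKU} turns such a bound into a conditional
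$\Omega(\log\log\log n)$ bound for MapReduce, but only for
\textit{component-stable} algorithms, and this restriction is known to matter
\cite{CDP}. One might hope to remove it by showing that every correct coloring
procedure must \textit{signal}: that the distribution of the colors in some part
of the graph must reveal something about a distant part. A signal could then be
used to solve a connectivity problem. Signaling is also the standard route to
lower bounds for quantum distributed algorithms \cite{GKM,AF}.

In this paper we show that $O(\Delta)$-coloring requires no signaling at all.
The starting point is a feature of the algorithm in \cite{HP}: each machine
colors an induced subgraph while knowing nothing about the rest of the graph.
There, the subgraphs form a random partition and each has a palette of its own.
We construct one random coloring, from one palette of size $O(\Delta)$, whose
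distribution on \textit{every} induced subgraph is determined by that subgraph
alone.

\subsection{Models}
\label{subsect:Models}

\paragraph{The Non-Signaling and Bounded-Dependence Models.} Fix a degree bound
$\Delta$. An \textit{outcome} assigns to every finite graph of maximum degree at
most $\Delta$, possibly with input labels on its vertices, a probability
distribution on output labelings, in a way that respects isomorphisms. We say
that the outcome has \textit{locality} $r$ if, for all vertex sets $A$ and $B$,
\begin{itemize}
\item[(i)] the joint distribution of the outputs on $A$ depends only on the
labeled subgraph induced by the vertices within distance $r$ of $A$; and
\item[(ii)] the outputs on $A$ are independent of the outputs on $B$ whenever
the distance between $A$ and $B$ exceeds $2r+1$.
\end{itemize}
Condition (i) defines the \textit{non-signaling} model \cite{GKM,AF}, and the two
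conditions together define the \textit{bounded-dependence} model \cite{Akbari}.
(Conventions for $r$ vary by additive constants.) An $r$-round $\mathcal{LOCAL}$
algorithm that uses only the input labels and private random bits gives an
outcome of locality $r$. The converse fails: an outcome is a family of
distributions, and need not come from a fast algorithm. A random labeling that
satisfies (ii) with $r=0$ is called \textit{one-dependent}.

\paragraph{The MapReduce Model.} We use the massively parallel form of the model
of Karloff et al.~\cite{KSV}. There are polynomially many machines. In each
synchronous round a machine may receive, keep and send $O(S)$ words of
$O(\log n)$ bits, where $S = n^{1-\epsilon}$ for a constant $0<\epsilon<1$. As is
customary in work on lower bounds \cite{RVW,GKU}, the computation that a machine
performs within a round is unrestricted. Sorting and prefix sums, and hence
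looking up keys in a distributed table, take $O(1)$ rounds \cite{GSZ}. The
\textit{cycle conjecture} states that $\Omega(\log n)$ rounds are needed to
distinguish one cycle of length $n$ from two cycles of length $n/2$.

\subsection{Contributions}
\label{subsect:Contributions}

Our main result (Theorem \ref{theorem:main}) is that proper $q$-coloring has an
outcome of locality $0$ whenever $q \geq 10^5\Delta$. The coloring is proper with
probability one, and the result extends to lists of size $q$. We have not
optimized the constant. Consequently the lower bound of \cite{Balliu} has no
non-signaling analogue for $O(\Delta)$ colors.

On infinite graphs the theorem yields one-dependent colorings that are invariant
under all automorphisms and all permutations of the colors. In particular, the
least number of colors in a one-dependent coloring is $\Theta(d)$ for
$\mathbb{Z}^d$ and $\Theta(\Delta)$ for the $\Delta$-regular tree (Corollary
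\ref{cor:infinite}). For $\mathbb{Z}^d$, Holroyd and Liggett \cite{HL} had placed
this number between roughly $ed$ and $4^d$.

Using the list version as a subroutine, we obtain $(\Delta+1)$-colorings of
locality $O(\log\Delta\cdot\log^*\Delta)$ and, for constant $\varepsilon>0$,
$(\Delta+\lceil\varepsilon\Delta\rceil)$-colorings of locality $O(\log^*\Delta)$
(Theorem \ref{theorem:fewer}). The best locality that we know how to derive from
earlier work is $O(\sqrt{\Delta})$, even for $O(\Delta)$ colors.

Finally, we prove a simulation theorem for MapReduce algorithms that use our
coloring as an oracle and read it only on mutually non-adjacent, machine-sized
subgraphs (Theorem \ref{theorem:simulation}). It shows that reductions of this
kind cannot base the hardness of $O(\Delta)$-coloring on the cycle conjecture.
We give neither a faster MapReduce coloring algorithm nor a lower bound, and we
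make no claim about the time needed to sample our distributions.

\subsection{Related Work}
\label{subsect:Related}

The closest earlier work is that of Holroyd and Liggett \cite{HL}. They found a
stationary one-dependent $4$-coloring of $\mathbb{Z}$ and, by taking products, a
one-dependent $4^d$-coloring of $\mathbb{Z}^d$. They also proved that a
one-dependent coloring needs at least $(d+1)^{d+1}/d^d$ colors on $\mathbb{Z}^d$,
and at least $\Delta^\Delta/(\Delta-1)^{\Delta-1}$ colors on the $\Delta$-regular
tree. Color-symmetric one-dependent colorings of $\mathbb{Z}$ exist for every
$q\geq 4$ \cite{HLsym}. Tim\'ar \cite{Timar} and Akbari et al.~\cite{Akbari} built
finitely dependent colorings of bounded-degree graphs out of colorings of paths
and cycles. These constructions start from palettes of at least exponential size
in $\Delta$, and reducing such a palette to $O(\Delta)$ colors with known
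$\mathcal{LOCAL}$ algorithms costs $O(\sqrt{\Delta})$ rounds \cite{FK}. Large
degrees can be a real obstacle: $3$-coloring rooted trees of unbounded degree has
bounded-dependence locality $\Omega(\log^* n)$ \cite{FMZ}. For cycles, coloring
in a constant number of rounds has recently been achieved by a quantum algorithm
\cite{FLS}.

Our construction does not use colorings of paths, but it borrows several other
ideas. It is a version of the resampling algorithm of Moser and Tardos \cite{MT}
in which some transitions have negative weight, and our counting resembles their
witness trees. The operation that removes conflicts acts on each color class by
the rule that defines Shearer's measure \cite{Shearer}, which is also the source
of the lower bounds in \cite{HL}. That non-signaling distributions have local
descriptions with negative weights is known in general \cite{AB}; the difficulty
is to find such a description whose total is nonnegative. We prove nonnegativity
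by an induction on ratios of partition functions, in the style of Dobrushin
\cite{Dobrushin} and Scott and Sokal \cite{SS}.

\section{Coloring without Signaling}
\label{sect:Coloring}

Throughout this section $K=10^5$, $\Delta\geq 1$ and $q\geq K\Delta$. The graph
$G=(V,E)$ is finite and has maximum degree at most $\Delta$, and every vertex $v$
has a list $L_v$ of exactly $q$ colors. Ordinary coloring is the case
$L_v=\{1,\ldots,q\}$. A \textit{configuration} gives each vertex either a color
from its list or the value \textit{blank}. An edge is \textit{monochromatic} if
its endpoints hold the same color; blank is not a color.

We begin with an outline of the construction, which is stated as Algorithm
\ref{alg:signed}. Vertices draw random colors, and conflicts are repaired by
erasing colors and drawing again. The usual repairs signal, since a vertex whose
color is erased is affected by the presence of its neighbor. We repair a
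monochromatic edge $uv$ by the formal combination
\[(\text{erase } u) + (\text{erase } v) - (\text{erase both}).\]
To an observer who does not see $u$, the first term does nothing and the other
two cancel. The same holds for $v$. So the repair is invisible unless both
endpoints are observed, and the consistency and independence that we want hold
at all times. The price is that we obtain a \textit{signed} measure. Most of the
work lies in showing that its limit is nonnegative.

\begin{algo}[h]
\textbf{Input:} A graph $G=(V,E)$ with lists of size $q$, an order on $E$, and an
integer $T\geq 1$\\
\textbf{Output:} A signed measure $\mu_G^T$ on configurations
{\small
\begin{tabbing}
......\=a....\=b....\=c....\=d....\kill
1.\>Start with one branch, of weight $1$, in which every vertex is blank.\\
2.\>\textbf{for} round $t=1,\ldots,T$ \textbf{do}, in every branch,\\
3.\>\>\textit{Fill.} Every blank vertex $v$ \textit{draws} a color: branch over
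$L_v$, with factor $1/q$ each.\\
4.\>\>\textit{Scan.} \textbf{for} each edge $uv$, in order, \textbf{do}\\
5.\>\>\>If $uv$ is monochromatic, it \textit{fires}: branch into erasing $u$
(factor $+1$),\\
\>\>\>\>erasing $v$ (factor $+1$), and erasing both (factor $-1$).\\
6.\>Let $\mu_G^T(y)$ be the total weight of the branches that end in
configuration $y$.
\end{tabbing}}
\caption{\textsc{SignedRecolor}}
\label{alg:signed}
\end{algo}

The weight of a branch is the product of its factors. The factors at each
branching sum to one, so $\mu_G^T$ has total mass one.

\begin{lemma}
\label{lemma:consistent}
The measure $\mu_G^T$ does not depend on the order of the edges. Its marginal on
any $A\subseteq V$ is $\mu_{G[A]}^T$. If $G$ is the disjoint union of $G_1$ and
$G_2$, then $\mu_G^T=\mu_{G_1}^T\otimes\mu_{G_2}^T$.
\end{lemma}
\begin{proof}
For an assignment $z$ of colors to some of the vertices, let $[z]$ be the set of
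configurations that agree with $z$ where $z$ is defined. By inclusion--exclusion,
the numbers $\nu([z])$ determine a signed measure $\nu$. Those with $z$ defined
only within $A$ determine its marginal on $A$.

Consider Step 5 for an edge $uv$. If $z$ is undefined at $u$, then erasing $u$
does not affect membership in $[z]$ and the other two branches cancel, so
$\nu([z])$ is unchanged. The same is true if $z$ is undefined at $v$. If $z$ gives
$u$ and $v$ different colors, then $[z]$ contains no configuration in which $uv$
fires and none produced by the firing, so $\nu([z])$ is again unchanged. If $z$
gives them the same color, then $\nu([z])$ becomes $0$.

Thus a scan keeps $\nu([z])$ if $z$ is proper and sets it to $0$ otherwise. This
rule does not involve the order, and for $z$ defined within $A$ it involves only
$G[A]$. A fill acts on each vertex separately and preserves mass, so it also
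commutes with taking the marginal on $A$. The first two claims follow by
induction on $T$. For the third, every operation acts on only one of $G_1$ and
$G_2$.
\end{proof}

We call a branch of the algorithm a \textit{history}. A \textit{firing} is
specified by its edge, its round and the set of endpoints it erases. It is
\textit{single} or \textit{double} according to the size of that set. We will use
two facts repeatedly.

\begin{itemize}
\item[(F1)] \textit{Every firing in a round $t>1$ shares a vertex with a firing
in round $t-1$.} Indeed, a scan leaves no monochromatic edge, so an endpoint of
the firing edge was erased in round $t-1$. We choose one such firing and call it
the \textit{parent}. The parent links form a forest whose roots are the firings
of round $1$, and depth in this forest determines the round.
\item[(F2)] \textit{A history is determined by its firings, the colors of the
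draws that are never erased, and the common color at each double firing.} Indeed,
a draw erased by a single firing has the same color as the draw at the other
endpoint, which is erased later or never. So all colors can be recovered in
reverse order of time.
\end{itemize}
A history with $N$ firings, $d$ of them double, has $N+d$ erased draws. By (F2),
once the firings and the never-erased colors are fixed,
\begin{equation}
\label{eq:colors}
\sum_{\text{histories}} q^{-(\text{number of erased draws})}
\;\leq\; q^{d}\cdot q^{-(N+d)} \;=\; q^{-N}.
\end{equation}

\begin{lemma}
\label{lemma:limit}
As $T\to\infty$, $\mu_G^T$ converges to a signed measure $\mu_G$ of total mass
one that is supported on proper colorings of all of $V$.
\end{lemma}
\begin{proof}
By (F1), the $N$ firings of a history can be described by the set of edges that
fire in round $1$, the shape of an ordered forest (at most $4^N$ choices), an edge
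meeting the parent's edge for each non-root (at most $2\Delta$ choices each), and
the erased endpoints (three choices each). Each never-erased draw has $q$ possible
colors and contributes a factor $1/q$. By (\ref{eq:colors}), the histories with
$N$ firings therefore have total absolute weight at most
$2^{|E|}(24\Delta/q)^N$.

A history with no firing in round $T$ ends that round in a proper coloring of $V$
and never branches again. A history with a firing in round $T$ has at least $T$
firings, by (F1). Hence $\|\mu_G^{T+1}-\mu_G^T\|_1$, and also the absolute mass of
$\mu_G^T$ outside the proper colorings of $V$, are at most
$2^{|E|+1}\sum_{N\geq T}(24\Delta/q)^N$. This decreases geometrically in $T$.
\end{proof}

We now turn to nonnegativity. Fix $T$, the order on $E$, and a proper coloring $x$
of $G$ from the lists. A \textit{step} is a pair $(t,e)$ with $1\leq t\leq T$ and
$e\in E$, and steps are ordered lexicographically. The value that a vertex
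\textit{holds} at step $(t,e)$ is its value just before $e$ is examined in round
$t$. For $A\subseteq V$, an \textit{$A$-history} is a history of the algorithm on
$G[A]$ that ends in $x|_A$; steps whose edge is not in $G[A]$ do nothing.

In an $A$-history, the last draw at $v$ has color $x_v$ and all earlier draws at
$v$ are erased. We record an erased draw as a \textit{token} $(v,a,I)$, where $a$
is its color and $I$ is the interval of steps at which $v$ holds it. Note that $I$
always begins with the first step of a round. The pair $(v,a)$ is the
\textit{site} of the token. For an $A$-history $h$, and for any set $\Phi$ of
triples $(v,a,I)$, define
\[\wt(h)=(-1)^{\text{number of double firings}}\; q^{-\text{number of tokens}},
\qquad Z(A,\Phi)=\sum_h \wt(h),\]
where the sum is over the $A$-histories with no token in $\Phi$. Thus
$Z(\emptyset,\Phi)=1$ and
\begin{equation}
\label{eq:muZ}
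\mu_{G[A]}^T(x|_A)=q^{-|A|}\,Z(A,\emptyset).
\end{equation}

To estimate $Z(A,\Phi)$ we split off the part of a history that is tied to one
vertex. For adjacent $u,w\in A$, say that $u$ \textit{calls} $w$ if
\begin{itemize}
\item[(a)] the edge $uw$ fires in some round, or
\item[(b)] at some step $(t,uw)$, the vertex $u$ holds a token of color $x_w$.
\end{itemize}
A \textit{core at $v$ in $A$} is a pair $(U,\gamma)$, where $v\in U\subseteq A$ and
$\gamma$ is a $U$-history, such that every vertex of $U$ can be reached from $v$
by calls in $\gamma$, and no vertex of $U$ calls a vertex of $A\setminus U$ by
rule (b). The last condition makes sense because rule (b) refers only to $x$ and
to the tokens at $u$. Let $\Phi_\gamma$ be the set of triples $(w,a,I)$ with
$w\in A\setminus U$ such that, at some step $(t,uw)\in I$ with $u\in U$, the
vertex $u$ holds color $a$ in $\gamma$.

\begin{lemma}
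\label{lemma:split}
For every $v\in A$ and every $\Phi$,
\[Z(A,\Phi)=\sum_{(U,\gamma)}\wt(\gamma)\,Z(A\setminus U,\,\Phi\cup\Phi_\gamma),\]
where the sum is over the cores at $v$ in $A$ with no token in $\Phi$. Exactly
one core has no firing. It has $U=\{v\}$, no tokens and weight $1$, and its set
$\Phi_\gamma$ involves at most $\Delta$ sites. In a core with $N\geq 1$ firings,
every vertex of $U$ is an endpoint of a firing, $|U|\leq 2N$, and $\Phi_\gamma$
involves at most $4N\Delta$ sites.
\end{lemma}
\begin{proof}
Given an $A$-history, let $U$ be the set of vertices reachable from $v$ by calls.
No edge between $U$ and $A\setminus U$ fires. So the history splits into a core
$(U,\gamma)$ and an $(A\setminus U)$-history $h'$, and its weight is
$\wt(\gamma)\wt(h')$.

Conversely, a core $(U,\gamma)$ and an $(A\setminus U)$-history $h'$ arise in this
way exactly when no edge $uw$ with $u\in U$ and $w\in A\setminus U$ is
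monochromatic at any step $(t,uw)$. Suppose that $w$ holds its last draw, of color
$x_w$, at such a step. The last draw of $u$ has a different color because $x$ is
proper, and a token held by $u$ has a different color because $u$ does not call
$w$. So only tokens of $h'$ can cause a conflict, and the condition is precisely
that $h'$ has no token in $\Phi_\gamma$. This proves the identity.

A vertex $w$ of $U$ that is not an endpoint of any firing has no tokens and holds
$x_w$ at every step. It therefore calls no vertex. It is not called either, since
under rule (b) the edge would fire. Hence such a vertex exists only if
$U=\{v\}$. Otherwise $|U|\leq 2N$, there are at most $2N$ tokens, and so $\gamma$
has at most $4N$ draws. Each draw contributes at most $\Delta$ sites to
$\Phi_\gamma$.
\end{proof}

Let $\theta=144\Delta/q$, so that $6\theta<1/100$.

\begin{lemma}
\label{lemma:cores}
For $N\geq 1$, the cores at $v$ in $A$ with $N$ firings have total absolute weight
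at most $\theta^N$.
\end{lemma}
\begin{proof}
Regard the firings of a core as the edges of a multigraph on $U$. A
\textit{cluster} is a connected component of this multigraph together with its
tokens. The weight of a core is the product of the weights of its clusters.

We first bound the weight of the clusters that contain a given vertex $s$ and have
$M$ firings. Parent links stay within a cluster. Extend them to a spanning tree on
the $M$ firings by adding links between firings that share a vertex, and root this
tree at a firing incident to $s$. We describe the firings by the shape of the tree
(at most $4^M$ choices) and by the following data for each firing, in preorder.
\begin{itemize}
\item Whether it is the parent of its predecessor in the rooted tree, has that
predecessor as its parent, or neither (three choices).
\item Its \textit{old} endpoint, which it shares with that predecessor (two
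choices). For the root the old endpoint is $s$.
\item Its other endpoint, which we call \textit{new} (at most $\Delta$ choices).
\item The endpoints it erases (three choices).
\end{itemize}
The parent links can be read from this description, and by (F1) they determine the
rounds. There are at most $(72\Delta)^M$ descriptions. By (\ref{eq:colors}), these
clusters have total absolute weight at most $(72\Delta/q)^M$.

Now list the clusters of a core, starting with the one that contains $v$. As long
as $U$ is not exhausted, some vertex outside the listed clusters is called from
inside them by rule (b). List next the cluster of the least such vertex, in a
fixed order of $V$. This vertex is determined by $A$, $x$ and the clusters already
listed, so it need not be specified. By Lemma \ref{lemma:split} every cluster has
at least one firing, so there are fewer than $2^N$ possible sequences of cluster
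sizes. Each sequence contributes at most $(72\Delta/q)^N$.
\end{proof}

The next lemma gains a factor of order $\Delta$ when one color is prescribed. This
needs an argument because $x$ is arbitrary. For instance, all neighbors of $v$
could have the prescribed color.

\begin{lemma}
\label{lemma:site}
For $N\geq 1$ and any color $a$, the cores at $v$ in $A$ that have $N$ firings and
a token at site $(v,a)$ have total absolute weight at most
$(4N^2/\Delta)\,\theta^N$.
\end{lemma}
\begin{proof}
We improve the bound for the first cluster in the proof of Lemma
\ref{lemma:cores}, and leave the rest of that proof as it is. Take a token at
$(v,a)$ and the firing that erases it. If the firing is single, the draw at its
other endpoint has color $a$ and survives it. If that draw is a token, continue
with the firing that erases it, and so on. These firings occur at increasing
steps, so they are distinct and form a trail from $v$. The trail ends in one of
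two ways.

\textit{Case 1: it ends with a double firing.} Then one of at most $N$ double
firings has the prescribed color $a$. This improves (\ref{eq:colors}) by a factor
$N/q\leq N/\Delta$.

\textit{Case 2: it ends with a single firing on an edge $uw$, which erases a token
of color $a$ at $u$ while $w$ holds its last draw.} Then $x_w=a$. List the
neighbors $w'\in A$ of $u$ with $x_{w'}=a$, in the order in which the edges $uw'$
are scanned. The vertex $u$ has held its token since the first step of the round,
so by rule (b) it calls every vertex of this list up to and including $w$. Since
$|U|\leq 2N$, the vertex $w$ is among the first $2N$ entries of the list.

Consider the description of the cluster, with $s=v$. It may happen that the new
endpoint of some firing has occurred earlier in the description, in which case it
is one of at most $N$ known vertices. If this never happens, the firings form a
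tree in $G$ and the old endpoint of each is the one nearer to $v$. A trail from
$v$ in a tree moves away from $v$. So the last firing of our trail has old
endpoint $u$, and its new endpoint $w$ is one of at most $2N$ vertices determined
by $u$ and $a$. In either event, some firing, which we can name in at most $N$
ways, has at most $3N$ candidates for its new endpoint in place of $\Delta$. This
multiplies the bound on the number of descriptions by $3N^2/\Delta$.

Together the two cases give a factor $(N+3N^2)/\Delta\leq 4N^2/\Delta$.
\end{proof}

\begin{lemma}
\label{lemma:positive}
For every $A\subseteq V$ and every $\Phi$ we have $Z(A,\Phi)>0$, and moreover
\begin{itemize}
\item[(i)] $Z(A\setminus\{v\},\Phi)\leq 2\,Z(A,\Phi)$ for every $v\in A$;
\item[(ii)] $Z(A,\Phi')\leq e^{1/(10\Delta)}\,Z(A,\Phi)$ whenever $\Phi$ and
$\Phi'$ differ only at one site.
\end{itemize}
\end{lemma}
\begin{proof}
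We use induction on $|A|$. The claims hold for $A=\emptyset$. Let $v\in A$, and
write $Y=Z(A\setminus\{v\},\Phi)$, which is positive by induction.

Let $(U,\gamma)$ be a core at $v$ in $A$ with $N\geq 1$ firings. Apply (ii) to
$A\setminus U$ once for each of the at most $4N\Delta$ sites of $\Phi_\gamma$. Then
apply (i) to put back, one at a time, the at most $2N-1$ vertices of
$U\setminus\{v\}$. Only proper subsets of $A$ are involved, and we get
\begin{equation}
\label{eq:rest}
0<Z(A\setminus U,\,\Phi\cup\Phi_\gamma)\leq e^{0.4N}\,2^{2N-1}\,Y
\leq \tfrac12\, 6^N\, Y.
\end{equation}
In the same way, (ii) shows that the core without firings contributes at least
$e^{-0.1}Y$ to the sum in Lemma \ref{lemma:split}. By Lemma \ref{lemma:cores},
\[Z(A,\Phi)\;\geq\;\Big(e^{-0.1}-\tfrac12\sum_{N\geq1}(6\theta)^N\Big)Y
\;\geq\;\tfrac12\,Y.\]
This proves positivity and (i) for $A$, for every $\Phi$.

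For (ii), let $(v,a)$ be the site at which $\Phi$ and $\Phi'$ differ. If
$v\notin A$ there is nothing to prove. Otherwise let $\Phi^*$ be $\Phi$ together
with all triples at site $(v,a)$. Forbidding tokens at $v$ has no effect on sets
that do not contain $v$. So $Y=Z(A\setminus\{v\},\Phi^*)\leq 2Z(A,\Phi^*)$, and the
expansions of $Z(A,\Phi)$ and $Z(A,\Phi^*)$ in Lemma \ref{lemma:split} differ only
in cores with a token at $(v,a)$. By Lemma \ref{lemma:site} and (\ref{eq:rest}),
\[|Z(A,\Phi)-Z(A,\Phi^*)|\;\leq\;\frac{4}{\Delta}\sum_{N\geq1}\frac{N^2}{100^{N}}
\cdot\frac{Y}{2}\;\leq\;\frac{0.042}{\Delta}\,Z(A,\Phi^*).\]
The same bound holds for $\Phi'$, with the same $\Phi^*$. Therefore
\[\frac{Z(A,\Phi')}{Z(A,\Phi)}\leq\frac{1+0.042/\Delta}{1-0.042/\Delta}
\leq e^{1/(10\Delta)},\]
which completes the induction.
\end{proof}

By (\ref{eq:muZ}) and Lemma \ref{lemma:positive},
$\mu_G^T(x)\geq\mu_{G-v}^T(x|_{V\setminus\{v\}})/(2q)>0$ for every $T$ and every
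proper coloring $x$. So the limit $\mu_G$ of Lemma \ref{lemma:limit} is a
probability distribution. The identities of Lemma \ref{lemma:consistent} pass to
the limit. Since the order of the edges is irrelevant and colors are only tested
for equality, $\mu_G$ does not depend on the names of the vertices or of the
colors. We have proved our main theorem.

\begin{theorem}
\label{theorem:main}
Let $\Delta\geq1$ and $q\geq10^5\Delta$. Every finite graph $G=(V,E)$ of maximum
degree at most $\Delta$, with a list of $q$ colors at each vertex, can be assigned
a probability distribution $\mu_G$ on its proper list colorings so that
\begin{itemize}
\item[(a)] the marginal of $\mu_G$ on any $A\subseteq V$ is $\mu_{G[A]}$;
\item[(b)] $\mu_G$ is the product of the distributions of the components of $G$;
\item[(c)] the assignment respects isomorphisms and renamings of the colors; and
\item[(d)] $\mu_G(x)\geq\mu_{G-v}(x|_{V\setminus\{v\}})/(2q)>0$ for every proper
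list coloring $x$ and every $v\in V$.
\end{itemize}
In particular, proper $q$-coloring has an outcome of locality $0$.
\end{theorem}

\begin{corollary}
\label{cor:infinite}
For $q\geq 10^5\Delta$, every countable graph of maximum degree at most $\Delta$
has a one-dependent proper $q$-coloring whose distribution is invariant under
automorphisms and permutations of the colors. The least number of colors in a
one-dependent proper coloring is $\Theta(d)$ for $\mathbb{Z}^d$ and
$\Theta(\Delta)$ for the $\Delta$-regular tree.
\end{corollary}
\begin{proof}
By (a), the distributions $\mu_{G[A]}$ for finite $A$ are consistent, so
Kolmogorov's extension theorem applies. Part (b) gives one-dependence and part (c)
gives invariance. The lower bounds are those of \cite{HL} quoted in Section
\ref{subsect:Related}.
\end{proof}

\subsection{Coloring with fewer colors}
\label{subsection:fewer}

The lower bound for trees shows that $\Delta+1$ colors cannot be reached with
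locality $0$. We now reach them with a locality that grows slowly with $\Delta$.
We use Theorem \ref{theorem:main} inside the degree-halving scheme familiar from
deterministic distributed coloring \cite{Barenboim,FHK}. For this we need the
standard fact that outcomes compose (see \cite{Akbari}).

\begin{lemma}
\label{lemma:compose}
If the outputs of an outcome of locality $r$ are appended to the input labels, and
an outcome of locality $s$ is then applied, the result has locality $r+s$.
\end{lemma}
\begin{proof}
Write $A^+$ for the set of vertices within distance $s$ of $A$. Given the first
outputs, the distribution of the final outputs on $A$ is a function of the labeled
graph $G[A^+]$. The distribution of the labels on $A^+$ is in turn determined by
the input within distance $r+s$ of $A$. If $A$ and $B$ are at distance more than
$2(r+s)+1$, their final outputs are conditionally independent given the first
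outputs. The sets $A^+$ and $B^+$ are at distance more than $2r+1$, so the first
outputs on them are independent. Hence so are the final outputs on $A$ and $B$.
\end{proof}

We also use the defective coloring algorithm of Kuhn \cite{Kuhn}. Given a proper
$m$-coloring of a graph of maximum degree at most $D$, and an integer $d\geq0$, it
takes $O(\log^* m)$ deterministic rounds to divide the vertices into
$O(1+D^2/(d+1)^2)$ classes, each of which induces a subgraph of maximum degree at
most $d$.

\begin{theorem}
\label{theorem:fewer}
For $\Delta\geq 2$, proper $(\Delta+1)$-coloring has an outcome of locality
$O(\log\Delta\cdot\log^*\Delta)$. For $0<\varepsilon\leq1$, proper
$(\Delta+\lceil\varepsilon\Delta\rceil)$-coloring has an outcome of locality
$O(\log(2/\varepsilon)\cdot\log^*\Delta)$. Both colorings are proper with
probability one.
\end{theorem}
\begin{proof}
First use Theorem \ref{theorem:main} to obtain an auxiliary proper
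$K\Delta$-coloring. We then assign the final colors in phases. A color is
\textit{free} at an uncolored vertex if no neighbor has it as its final color.
With at least $\Delta+1$ colors, an uncolored vertex always has more free colors
than uncolored neighbors.

A phase begins with a bound $D\geq1$ on the maximum degree of the uncolored
subgraph; initially $D=\Delta$. Run Kuhn's algorithm on this subgraph with the
auxiliary coloring and $d=\lfloor D/(2K)\rfloor$. It yields $O(K^2)=O(1)$ classes,
which we process one after another. When its class is processed, a vertex is
\textit{active} if it still has more than $D/2$ uncolored neighbors. The active
vertices induce a subgraph of maximum degree at most $d$, and each has more than
$D/2\geq Kd$ free colors. If $d=0$, each takes its least free color. Otherwise each
takes its $Kd$ least free colors as its list, and we color the active subgraph by
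Theorem \ref{theorem:main}.

A vertex that remains uncolored was not active, so the next phase can use the
bound $D/2$. By Lemma \ref{lemma:compose}, a phase has locality $O(\log^*\Delta)$.
After $O(\log\Delta)$ phases $D<1$, and every remaining vertex takes its least free
color.

With $\Delta+\lceil\varepsilon\Delta\rceil$ colors, every vertex always has at least
$\varepsilon\Delta$ free colors. We stop as soon as $D<1$ or
$D\leq\varepsilon\Delta/K$, which takes $O(\log(2/\varepsilon))$ phases. If
$D\geq1$ at that point, one more application of Theorem \ref{theorem:main}, with
lists of size $K\lfloor D\rfloor$, colors all remaining vertices.
\end{proof}

\section{Removing a Coloring Oracle from MapReduce Algorithms}
\label{sect:MapReduce}

A lower bound for coloring based on the cycle conjecture would normally be a
reduction. It builds graphs from its input, has them colored, and learns something
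about connectivity by reading some of the colors. In this section we show that if
the colors come from Theorem \ref{theorem:main}, then a broad class of such
reductions learns nothing that it could not have generated by itself.

An \textit{oracle algorithm} is a MapReduce algorithm with two further operations,
available in every round. It may \textit{submit} graphs, each stored across its
machines and accompanied by a bound $\Delta\geq 1$ on its maximum degree. For each
submitted graph $G$ the oracle draws, independently and once only, a coloring from
$\mu_G$ with palette $\{1,\ldots,K\Delta\}$. The algorithm may also \textit{probe}
vertices of submitted graphs to learn their colors. Both operations may depend on
earlier answers. We call the algorithm \textit{probe-light} if it names a
\textit{group} with every probe so that, in every execution and for every submitted
graph,
\begin{itemize}
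\item[(i)] the vertices probed in any one group induce a subgraph with $O(S)$
vertices and edges; and
\item[(ii)] vertices probed in different groups are distinct and non-adjacent.
\end{itemize}
There is no further restriction on how the graphs are built, on the number of
groups, or on what is done with the answers.

It would not be enough to answer the probes by coloring greedily. A coloring
algorithm commits to its output without knowing which vertices will be read,
whereas greedy answers depend on the choice and order of the probes. Theorem
\ref{theorem:main} lets us answer on demand and still match a distribution that
was fixed in advance.

\begin{theorem}
\label{theorem:simulation}
Let $S=n^{1-\epsilon}$ for a constant $0<\epsilon<1$, and let local computation be
unrestricted. A probe-light oracle algorithm that runs in $t\leq n^{O(1)}$ rounds
can be simulated without the oracle in $O(t)$ rounds, with $O(S)$ memory per
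machine and polynomially many machines, so that the two output distributions are
within total variation distance $1/n$.
\end{theorem}
\begin{proof}
Keep a copy of every submitted graph, and a table of the probed vertices with
their groups. Assign one new machine to each group. It stores the vertices probed
in its group so far, the subgraph they induce, and their colors. By (i) this takes
$O(S)$ words.

The probes of one round are handled as follows. Sort them, discard repetitions,
update the table, and send each newly probed vertex to the machine of its group.
Look up both endpoints of every stored edge in the table, and send each edge that
lies within a group to the machine of that group. This machine now knows $G[A]$,
where $A$ is its current vertex set. It draws the colors of the new vertices from
$\mu_{G[A]}$, conditioned on the colors it has already given out. One more look-up
returns the answers to the machines that asked. All of this takes $O(1)$ rounds.

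The oracle algorithm depends on the coloring of $G$ only through earlier answers.
So, given the execution so far, the oracle's new answers for $G$ are distributed
as $\mu_G$ conditioned on its earlier answers for $G$, independently for different
graphs. Let $A_1,\ldots,A_k$ be the current groups of $G$. By (ii) and Theorem
\ref{theorem:main}(a,b), the marginal of $\mu_G$ on their union is
$\mu_{G[A_1]}\otimes\cdots\otimes\mu_{G[A_k]}$. The earlier answers condition each
factor separately. This is exactly the distribution from which the machines draw.

Finally, the error bound in Lemma \ref{lemma:limit} and the lower bound in Theorem
\ref{theorem:main}(d) allow a machine to compute its conditional distribution to
any desired accuracy. We choose the accuracy so that the errors of all samples sum
to at most $1/n$.
\end{proof}

\begin{corollary}
\label{cor:barrier}
If the cycle conjecture holds in the model of Section \ref{subsect:Models}, then it
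also holds for probe-light oracle algorithms, even though they obtain
$10^5\Delta$-colorings in a single round.
\end{corollary}

Thus, if the conjecture is true, no probe-light reduction solves the cycle problem
in $o(\log n)$ rounds when given this coloring procedure, even if the reduction is
tailored to it. The reductions of \cite{GKU,CDP} read very little of each graph
they build. They succeed because component stability forces a relation between the
outputs on different graphs under a common random seed, and our oracle offers no
such relation. A proof that dispenses with stability would have to read the
coloring more extensively, or use some property of the coloring algorithm beyond
the correctness of its output.

\section{Conclusions}
\label{sect:Conclusions}

The number of rounds needed for $O(\Delta)$-coloring in the $\mathcal{LOCAL}$ model
grows without bound, yet there is a correct output distribution that carries no
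information across even one unobserved vertex. The question of \cite{HP} about
$O(1)$ rounds with sublinear memory remains open, and Corollary \ref{cor:barrier}
limits how it could be answered negatively.

Two questions about the colorings themselves stand out. Does
$(\Delta+1)$-coloring have an outcome whose locality is independent of $\Delta$?
If signaling is unavoidable there, then the route that is closed for $O(\Delta)$
colors may be open for $\Delta+1$. And what is the best constant in Theorem
\ref{theorem:main}? For large $\Delta$ it lies between $e$ and $10^5$.

For cycles, the finitely dependent colorings of \cite{HL} were followed by a
constant-round quantum algorithm \cite{FLS}. We do not know whether a quantum
network can compute an $O(\Delta)$-coloring in a number of rounds independent of
$\Delta$ and $n$. By Theorem \ref{theorem:main}, causality alone does not forbid
it.

\end{document}
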